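# A Short Proof of the Approximation Gap for Weighted Sampling via Score-based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidance lets a pretrained score-based generative model sample from a reweighted density without retraining. Kim, Lee, Kim, and de Veciana proposed a finite-difference approximation of the guidance term, and their main theorem bounds its error by the step size and the posterior variance. We prove that theorem, with the same constants, from one observation: a weight has zero first moment about its own center of mass. This replaces their estimates of a Jensen gap and its gradient by a single identity. Moments about a second center show that one of the three terms in their bound can be deleted, and an example shows that the remaining variance term is sharp.

## 1. Introduction

Score-based Generative Models (SGMs) draw samples by reversing a Gaussian noising process [2]. Often the desired law is not the learned density $p$ on $\mathbb R^d$ but a reweighted density $q\propto wp$, where $w$ is a positive reward or likelihood. The score of the noised target then differs from the pretrained score by the *guidance term*

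$$g(x,t)=\nabla\log q_t(x)-\nabla\log p_t(x).$$

This term is usually intractable. Kim et al. [1] approximate it by a quantity $\tilde g^{(1)}$ that needs one gradient of $w$ and one extra score evaluation. Their Theorem 1 bounds $\|g-\tilde g^{(1)}\|$ at every point.

Most of their proof concerns the Jensen gap between the posterior mean of $w$ and the value of $w$ at the posterior mean. They write a difference of logarithmic derivatives in terms of this gap and its gradient, derive an integral formula for the gradient, estimate the two separately, and recombine the estimates. We show that the gap need not be introduced. Our contributions are as follows.

**A Short Proof.** The exact guidance is determined by the center of mass of the posterior weighted by $w$. Its linearization is determined in the same way by the tangent plane of $w$. Taking moments about the second center expresses the error as one average of the Taylor remainder, and the constants of [1] can be read off from it.

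**A Sharp Variance Term.** Taking moments about the first center removes the term of the bound that contains the Hessian norm of $\log p_t$. The coefficient left in front of the variance cannot be reduced.

## 2. Background on SGMs

We use the variance-preserving diffusion with schedule $\beta$ and $\bar\alpha(t)=\exp(-\int_0^t\beta)$. Fix a time with $\bar\alpha(t)<1$ and put

$$a=\sqrt{\bar\alpha(t)},\qquad s=1-\bar\alpha(t),\qquad \kappa=a/s.$$

The transition density is $G(x,y)\propto\exp(-\|x-ay\|^2/(2s))$, and $p_t(x)=\int G(x,y)p(y)\,dy$. The density $q_t$ is obtained from $q$ in the same way. Throughout, $K=\operatorname{supp}p$ is compact, which justifies differentiation under the integral sign. Matrix norms are operator norms.

Let $Y$ have the posterior density $p(y\mid x)=G(x,y)p(y)/p_t(x)$. All expectations are under this law. Write

$$\mu(x)=\mathbb E[Y],\qquad \Sigma(x)=\operatorname{Cov}(Y),\qquad V(x)=\mathbb E\|Y-\mu(x)\|^2 .$$

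Let $H$ be the Hessian of $\log p_t$ and $J$ the Jacobian of $\mu$. Since $\nabla_x\log G=(ay-x)/s$, we have Tweedie's formula [3] and the conditional score:

$$\nabla\log p_t(x)=\frac{a\mu(x)-x}{s},\qquad \nabla_x\log p(y\mid x)=\kappa\,(y-\mu(x)). \tag{1}$$

Differentiating the first formula, and using the second in $\mu(x)=\int y\,p(y\mid x)\,dy$, gives the two standard expressions

$$J=\frac{I+sH}{a}=\kappa\Sigma. \tag{2}$$

## 3. The Approximation Gap via Centers of Mass

**Proof Overview.** We first write $g$ and $\tilde g^{(1)}$ as differences of means. Both are then compared with the linearized guidance $J\,\nabla\log w(\mu)$. For $g$ the comparison is a balance of moments. For $\tilde g^{(1)}$ it is the usual error estimate for a difference quotient.

### 3.1. The First-order Approximation as a Difference of Means

**Exact Guidance.** The posterior under $q$ is proportional to $w(y)p(y\mid x)$. Subtracting Tweedie's formula for $p$ from that for $q$ therefore gives

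$$g(x,t)=\kappa\,(\nu-\mu(x)),\qquad\text{where}\quad \nu=\frac{\mathbb E[w(Y)Y]}{\mathbb E[w(Y)]}. \tag{3}$$

**Finite-Difference Guidance.** Let $v=(\nabla\log w)(\mu(x))$ and $\epsilon>0$. The approximation of [1] is

$$\tilde g^{(1)}(x,t):=\frac va+\frac sa\cdot\frac{\nabla\log p_t(x+\epsilon v)-\nabla\log p_t(x)}{\epsilon}
=\frac{\mu(x+\epsilon v)-\mu(x)}{\epsilon}, \tag{4}$$

where the last equality is (1).

### 3.2. Approximation Accuracy

We now state the hypotheses and the main theorem of [1]. The proof is in Appendix B.1.

**Assumption 1** (Regularity of the weight). The function $w$ is twice differentiable, and on $\mathbb R^d$ it satisfies $w\ge m>0$, $\|\nabla\log w\|\le\eta$, and $\|\nabla^2w\|\le\eta_2$.

**Assumption 2** (Regularity of the base model). The support $K$ is compact, and for all $x,x'\in\mathbb R^d$ and $y\in K$,

$$\|\nabla_x\log p(y\mid x)\|\le\gamma_t,\qquad \|H(x)\|\le\zeta_t,\qquad \|H(x)-H(x')\|\le L_t\|x-x'\|.$$

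**Theorem 1** (Approximation gap [1]). *Under Assumptions 1–2, for every $x\in\mathbb R^d$, $t\in[0,T]$, and $\epsilon>0$,*

$$\|g(x,t)-\tilde g^{(1)}(x,t)\|\le\frac{sL_t\eta^2\epsilon}{2a}+\left(\frac{\gamma_t\eta_2}{2m}+\frac{(1+s\zeta_t)\,\eta\,\eta_2}{2ma}\right)V(x). \tag{5}$$

**Remark 1** (Zero noise). If $\bar\alpha(t)=1$, then $Y=x$ and the score difference in the definition (4) has coefficient zero. Both $g$ and $\tilde g^{(1)}$ reduce to $\nabla\log w(x)$, so only the case $s>0$ needs proof.

**Remark 2** (The Lipschitz constant). In the printed assumption of [1], the three inequalities share one quantifier, which places the second point of the Lipschitz condition in $K$. The accompanying text and the proof in [1] use ordinary Lipschitz continuity, as we do. This reading is forced, since (5) is false under the restricted one (Sec. 4.2). It excludes no base density: the derivative of $H$ is $\kappa^3$ times the third central moment tensor of $Y$, which is bounded.

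### 3.3. A Sharp Variance Term

A different choice of center gives a stronger statement, proved in Appendix B.2. The proof of Theorem 1 does not depend on it.

**Proposition 1** (Gap without the Hessian norm). *Under Assumptions 1–2, for $s>0$ we have $\kappa\operatorname{diam}K\le\gamma_t$, and*

$$\|g(x,t)-\tilde g^{(1)}(x,t)\|\le\frac{sL_t\eta^2\epsilon}{2a}+\frac{\kappa\operatorname{diam}(K)\,\eta_2}{2w(\mu(x))}V(x)\le\frac{sL_t\eta^2\epsilon}{2a}+\frac{\gamma_t\eta_2}{2m}V(x). \tag{6}$$

**Remark 3** (Small times). The first assertion forces $\gamma_t\to\infty$ as $s\to0$. Hence the proviso in [1, Remark 1] that $\gamma_t$ stays bounded cannot hold. Theorem 1 concerns one time at once and is unaffected.

**Relation to the Existing Proof.** We keep from [1] the Taylor inequality for $w$, the bound on $\|J\|$, and the finite-difference estimate. The Jensen gap, the quotient decomposition, the formula for the gradient of the gap, and their separate estimates are all replaced by identity (9) below. That identity is algebra at one fixed $x$, and it holds for any compactly supported law of $Y$.

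## 4. Examples

Two examples mark the limits of the statements above. Neither is used in the proofs. In both, $d=1$ and $t$ is fixed with $0<a<1$.

### 4.1. Sharpness of the Variance Term

**Setup.** Let $\pi$ be a density on $[0,1]$ with mean $\mu$ and variance $V$. Take $p(y)\propto\pi(y)e^{a^2y^2/(2s)}$, so that the posterior at $x=0$ is $\pi$. Let $w(y)=m+\eta_2(y-\mu)^2/2$ with $\eta_2>0$. The assumptions hold with $\gamma_t=\kappa$ and finite $\eta,\zeta_t,L_t$.

**Results.** At $x=0$ we have $v=0$, so $\tilde g^{(1)}=0$ for every $\epsilon$. By (3),

$$g(0,t)=\frac{\gamma_t\eta_2V}{2m}\cdot\frac{\mathbb E(Y-\mu)^3}{V}\cdot\frac{2m}{2m+\eta_2V}.$$

Let $\pi$ tend weakly to the Bernoulli law with parameter $\delta\in(0,1)$. Then $V\to\delta(1-\delta)$ and the middle factor tends to $1-2\delta$. For small $\delta$, the product of the last two factors is as close to $1$ as we wish. Since $\epsilon$ can be arbitrarily small, the factor $1/2$ in the last term of (6) is optimal.

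### 4.2. The Lipschitz Condition Cannot Be Restricted to the Support

**Setup.** Let $p$ be uniform on $[N-1,N+1]$, and let $w(y)=2+\sin(\omega(y-N))$ with $0<\omega\le1$. At $x=aN+z$, the variable $U=Y-N$ has density proportional to $\exp(\kappa zu-a^2u^2/(2s))$ on $[-1,1]$. Thus $h(z)=H(aN+z)$ is bounded and independent of $N$. We may take $m=1$, $\eta=\omega$, $\eta_2=\omega^2$, $\gamma_t=2\kappa$, and $\zeta_t=\sup|h|$.

**Results.** As $z\to\infty$, $U$ concentrates at $1$, so $h'(z)=\kappa^3\,\mathbb E(U-\mathbb EU)^3\to0$. Points of $K$ have $z\ge M:=(1-a)N-1$. For large $N$, the Lipschitz inequality with one point in $K$ therefore holds with

$$L_t=\max\Big\{\sup_{z\ge M/2}|h'(z)|,\ 4\zeta_t/M\Big\}.$$

The two entries cover the cases where the other point has $z\ge M/2$ and $z<M/2$. This constant tends to $0$ as $N\to\infty$.

Suppose (5) held with this $L_t$ at $x=aN$. By (4), $|\tilde g^{(1)}|\le2/\epsilon$. Letting $N\to\infty$ and then $\epsilon\to\infty$ would give $|g|\le C\omega^2$, with $C$ independent of $\omega$. But $U$ is symmetric at $z=0$, so (3) gives $g=\frac\kappa2\,\mathbb E[U\sin\omega U]\sim\kappa V\omega/2$ as $\omega\to0$. This is a contradiction.

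## 5. Conclusion

Up to a finite-difference error and the factor $\kappa$, the approximation gap of [1] is the distance between two centers of mass. Moments about one center give the published bound. Moments about the other give a smaller bound with an optimal variance coefficient.

## References

[1] H. Kim, T. Lee, H. Kim, and G. de Veciana. Efficient weighted sampling via score-based generative models. arXiv:2502.04646. Numbering refers to the version with this title.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[3] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106:1602–1614, 2011.

[4] H. Chung, J. Kim, M. T. McCann, M. L. Klasky, and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.

[5] R. Feng, C. Yu, W. Deng, P. Hu, and T. Wu. On the guidance of flow matching. *ICML*, 2025. arXiv:2502.02150.

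[6] C. Williams, S. Syed, P. Tiede, and A. Doucet. Corrector-based diffusion posterior sampling. arXiv:2612.18747, 2026.

[7] G. R. Price. Selection and covariance. *Nature* 227:520–521, 1970.

[8] R. Lande and S. J. Arnold. The measurement of selection on correlated characters. *Evolution* 37:1210–1226, 1983.

[9] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

## Appendix A. Related Work

**Error bounds for guidance.** Evaluating the weight at the posterior mean is the approximation of Chung et al. [4], who bound the resulting Jensen gap. Apart from [1], the closest result is that of Feng et al. [5, Sec. 3.3] for flow matching. They also expand the weight at the posterior mean, and their bound already has the denominator $w(\mu)$ seen in (6). Our identity (12) can be viewed as a regrouping of that expansion. Their bound involves the dimension and constants that depend on the conditional and guided vector fields. It does not cover the finite difference or give the constants in (5) and (6).

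**Guidance as a shift of the mean.** Formulas (1)–(3) are standard. Williams et al. [6, Eqs. (30)–(33)] write the error of linearized guidance as a difference of the same two points, $\nu$ and $\mu+\Sigma v$, and study it in mean square under different hypotheses. In selection theory, the shift $\nu-\mu$ is Price's covariance term [7], and its description as a covariance matrix times a gradient appears in [8]. The inequality $\kappa\operatorname{diam}K\le\gamma_t$ reflects the classical fact that the means of an exponential family approach the boundary of its convex support [9]. Our contribution is the choice of centers in (9) and (12), with the short proof and sharp constant that follow.

## Appendix B. Technical Results

### B.1. Proof of Theorem 1

Fix $x$, and write $\mu,\Sigma,J,V$ for the values at $x$. Define

$$\ell(y)=w(\mu)\big(1+v^\top(y-\mu)\big),\qquad R=w-\ell,\qquad \hat\nu=\mu+\Sigma v.$$

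The function $\ell$ is the tangent plane of $w$ at $\mu$, so Taylor's theorem gives

$$\mathbb E|R(Y)|\le\eta_2V/2. \tag{7}$$

**Moments about $\hat\nu$.** Since $\mathbb E[Y-\mu]=0$, the point $\hat\nu$ is the center of mass for the (possibly signed) weight $\ell$:

$$\mathbb E[\ell(Y)(Y-\hat\nu)]=w(\mu)(\Sigma v-\Sigma v)=0. \tag{8}$$

So only $R$ contributes to the moment of $w$ about $\hat\nu$:

$$\boxed{\ \mathbb E[w(Y)]\,(\nu-\hat\nu)=\mathbb E[R(Y)(Y-\hat\nu)].\ } \tag{9}$$

By (1)–(3), we have $\kappa(\nu-\hat\nu)=g-Jv$ and $\kappa\|Y-\hat\nu\|\le\gamma_t+\|Jv\|\le\gamma_t+(1+s\zeta_t)\eta/a$. Multiply (9) by $\kappa$, take norms, and use (7) and $w\ge m$:

$$\|g-Jv\|\le\left(\gamma_t+\frac{(1+s\zeta_t)\eta}{a}\right)\frac{\eta_2V}{2m}. \tag{10}$$

**Finite difference.** By (2), the map $J(\cdot)$ is $(sL_t/a)$-Lipschitz. Hence (4) gives

$$\|\tilde g^{(1)}-Jv\|=\left\|\int_0^1\big(J(x+r\epsilon v)-J(x)\big)v\,dr\right\|\le\frac{sL_t\eta^2\epsilon}{2a}. \tag{11}$$

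Adding (10) and (11) proves (5). ∎

### B.2. Proof of Proposition 1

**Moments about $\nu$.** The moment of $w$ about $\nu$ is zero. By (8) and $\mathbb E[\ell(Y)]=w(\mu)$, the moment of $\ell$ about $\nu$ is $w(\mu)(\hat\nu-\nu)$. Subtracting,

$$w(\mu)(\nu-\hat\nu)=\mathbb E[R(Y)(Y-\nu)]. \tag{12}$$

Since $\nu$ is an average of points of $K$, we have $\|Y-\nu\|\le\operatorname{diam}K$. Thus (7) gives

$$\|g-Jv\|\le\frac{\kappa\operatorname{diam}(K)\,\eta_2V}{2w(\mu)}.$$

Adding (11) proves the first inequality in (6).

**The diameter.** Fix a unit vector $e$ and let $b=\max_{y\in K}e^\top y$. Write $\mathbb P_z$ for the posterior law at $z$. The law $\mathbb P_{re}$ is $\mathbb P_0$ reweighted by $\exp(\kappa r\,e^\top y)$. So for every $\delta>0$,

$$\mathbb P_{re}(e^\top Y\le b-2\delta)\le\frac{\exp(-\kappa r\delta)}{\mathbb P_0(e^\top Y>b-\delta)}\longrightarrow0\qquad(r\to\infty).$$

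The denominator is positive because $\mathbb P_0$ has support $K$. As $K$ is bounded, it follows that $e^\top\mu(re)\to b$. For $y,y'\in K$, Assumption 2 and (1) now give

$$\gamma_t\ge\lim_{r\to\infty}\kappa\,e^\top(\mu(re)-y)=\kappa\,(b-e^\top y)\ge\kappa\,e^\top(y'-y).$$

Maximizing over $e,y,y'$ yields $\gamma_t\ge\kappa\operatorname{diam}K$. Together with $w(\mu)\ge m$, this proves the second inequality in (6). ∎
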